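# On the product space approach to variational inequalities: a memory threshold for inexact resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a product space is needed to solve a variational inequality governed by the average of $n$ bounded maximal monotone operators on $\mathbb R^d$. The operators are accessed through resolvents with arbitrary step sizes. Each evaluation may carry an adversarial error, bounded by a fixed small fraction of the target accuracy $\varepsilon$. Suppose that $d\ge\varepsilon^{-5}$ is even and $1\ll n\ll\varepsilon^{-2}$. A randomized method that stores one vector per operator uses $O(\sqrt n/\varepsilon)$ evaluations. We prove that every randomized method with at most $cnd$ bits of memory needs $\Omega(n^{1/4}\varepsilon^{-3/2})$ evaluations, even for inverse strongly monotone operators. The constants depend only on the error fraction. If $n\gg\log^2(1/\varepsilon)$, this lower bound is attained up to a factor $\log^{3/4}(1/\varepsilon)$.

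**Keywords:** Variational inequality; Product space; Inexact resolvent; Minimal lifting; Memory lower bound

## 1 Introduction

Throughout, $\mathcal H:=\mathbb R^d$ with its Euclidean inner product, and $C$ is a nonempty closed convex subset of the closed unit ball. We call an operator $A$ on $\mathcal H$

- *admissible* if it is maximal monotone and its values lie in the closed unit ball;
- *$\alpha$-inverse strongly monotone* if it is single-valued and $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$.

Admissible operators have full domain, so their averages are admissible (see [4]). Given admissible $A_1,\dots,A_n$, we seek $x\in C$ and $v\in\frac1n\sum_iA_ix$ with $\langle v,p-x\rangle\ge0$ for all $p\in C$. Accuracy is measured by the Minty gap

$$
\operatorname{Gap}(x):=\sup\Big\{\Big\langle \frac1n\sum_i v_i,\;x-p\Big\rangle:\ p\in C,\ v_i\in A_ip\Big\}\ \ge 0\qquad(x\in C).
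$$

When $A_i=F_i+\partial f_i$, this is a combination of mixed variational inequalities. Khuangsatung and Kangtunyakarn [2] studied combinations of two problems that have a common solution. Saejung [1] corrected their work by replacing the resolvent with a projection onto an epigraph, following Mosco [3], and by running the iteration in a product space.

These two devices have costs. An epigraphical projection, like a resolvent, can usually be computed only approximately, and a product space multiplies the storage. When the $n$ problems have no common solution, the standard product space methods [5, 6] keep one copy of $\mathcal H$ for each operator. We ask whether these copies are necessary. The closest earlier result is due to Malitsky and Tam [8], who extended a theorem of Ryu [7].

**Theorem MT** *Let $n\ge2$. Suppose that a fixed point mapping on $\mathcal H^m$ encodes the zeros of $A_1+\dots+A_n$ for all maximal monotone operators. Suppose that it and its solution mapping are built from additions, multiplications by fixed scalars, and one evaluation of each resolvent. Then $m\ge n-1$.*

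This theorem and its extensions [9, 10] concern stationary schemes with a fixed linear structure, and they do not bound the running time of other methods. We remove these structural assumptions, in the following model with inexact resolvents.

Let $\gamma>0$ and $z\in\mathcal H$. A pair $(q,g)$ is a *$\delta$-answer* for $(A,\gamma,z)$ if

$$
\langle v-g,\,q-p\rangle+\frac1{2\gamma}\|q+\gamma g-z\|^2\le\delta\qquad\text{whenever } v\in Ap. \tag{1}
$$

This is the error measure of Solodov and Svaiter [11]. For $\delta=0$ it says that $q=(\mathrm{Id}+\gamma A)^{-1}z$ and $g=(z-q)/\gamma$. For $A=\partial f$ it holds whenever $(q,g)$ has duality gap at most $\delta$ in the proximal subproblem.

A *call* is a triple $(i,\gamma,z)$. A *$\delta$-oracle* returns a $\delta$-answer for $(A_i,\gamma,z)$, which may depend on the earlier calls.

As in [13, 14], a *method with $S$ bits and $T$ calls* has a state in $\{0,1\}^S$. It chooses each call from its state, and its next state from the state and the answer. After $T$ calls it chooses an output $\hat x\in C$ from its state. These choices are arbitrary measurable functions. They may also use $C$, the number of the call, and a random seed that the oracle does not see. The method is *$(\varepsilon,\delta)$-accurate* if $\mathbb E\operatorname{Gap}(\hat x)\le\varepsilon$ for all admissible operators and all $\delta$-oracles.

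Fix $\tau\in(0,1/16]$ and put $\delta:=\tau\varepsilon$. For even $d\ge\varepsilon^{-5}$ and $\log^2(1/\varepsilon)\ll n\ll\varepsilon^{-2}$, we obtain the following worst-case complexities, with constants depending only on $\tau$.

| Memory in bits | Optimal number of calls |
|---|---|
| a large multiple of $nd\log(1/\varepsilon)$, or more | $\Theta(n^{1/2}\varepsilon^{-1})$ |
| a small multiple of $nd$ | $n^{1/4}\varepsilon^{-3/2}$, up to a factor $O(\log^{3/4}(1/\varepsilon))$ |

The main result is the lower bound in the second row (Theorem 8).

Woodworth and Srebro [12] established the order $\sqrt n/\varepsilon$ for convex finite sums, with exact proximal oracles and no memory restriction. We use their technique of hiding a chain of random directions. Marsden, Sharan, Sidford, and Valiant [14] proved memory lower bounds for minimizing one convex function by subgradients, at accuracy polynomially small in $d$. We borrow from them the principle that correlation with many random vectors requires many bits. Devolder, Glineur, and Nesterov [15] showed that oracle errors can destroy acceleration in smooth minimization. In contrast with our result, Zhou [16] treats Lipschitz components through forward evaluations while storing only a constant number of vectors.

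One elementary lemma is needed.

**Lemma 1** *Let $A$ be admissible, let $z=x+\gamma u$, and let $(q,g)$ be a $\delta$-answer for $(A,\gamma,z)$. Put $u^+:=(z-q)/\gamma$. Then:*

(a) *Whenever $v\in Ap$,*
$$\langle v-g,x-p\rangle\le\delta+\frac\gamma2\big(\|u-v\|^2-\|u^+-v\|^2-\|g-u\|^2\big).$$

(b) *$\|g-u^+\|^2\le4\delta/\gamma$, and $\|g\|,\|u^+\|\le1+\sqrt{2\delta/\gamma}$.*

*Proof* We have $x-q=\gamma(u^+-u)$ and $q+\gamma g-z=\gamma(g-u^+)$. Hence (a) follows from (1) and the identity
$$2\langle v-g,u^+-u\rangle=\|u-v\|^2-\|u^+-v\|^2+\|g-u^+\|^2-\|g-u\|^2.$$
For (b), take $p:=(\mathrm{Id}+\gamma A)^{-1}z$ and $v:=(z-p)/\gamma$. Then (1) becomes $\|u^+-v\|^2+\|g-v\|^2\le2\delta/\gamma$, and $\|v\|\le 1$. □

## 2 Main results

### 2.1 A product space method and its grouped version

The first method is a variant of the stochastic primal–dual method [17, 18] with an extragradient step [19]. A bar denotes an average over the operators.

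**Proposition 2** *Let $B_1,\dots,B_b$ be admissible operators with a $\delta$-oracle. Put $\gamma:=b^{-1/2}$, choose $w_0\in C$, and set $u_1=\dots=u_b=0$. For $k=1,\dots,N$:*

1. *Put $x_k:=P_C(w_{k-1}-\frac\gamma2\bar u)$.*
2. *Draw $j$ uniformly, obtain an answer $(q,g)$ to the call $(j,\gamma,x_k+\gamma u_j)$, and put $\Delta_k:=g-u_j$.*
3. *Put $w_k:=P_C(w_{k-1}-\frac\gamma2(\bar u+\Delta_k))$, and then replace $u_j$ by $u_j^+$.*

*Then $\hat x:=\frac1N\sum_kx_k$ satisfies $\mathbb E\operatorname{Gap}(\hat x)\le2\delta+12\sqrt b/N$.*

*Proof* Let $p\in C$ and $v_j\in B_jp$ for each $j$. The two projections give
$$
\begin{aligned}
\gamma\langle\bar u+\Delta_k,w_k-p\rangle&\le\|w_{k-1}-p\|^2-\|w_k-p\|^2-\|w_k-w_{k-1}\|^2,\\
\gamma\langle\bar u,x_k-w_k\rangle&\le\|w_k-w_{k-1}\|^2-\|x_k-w_k\|^2 .
\end{aligned}
$$
Also $\gamma\langle\Delta_k,x_k-w_k\rangle\le\frac{\gamma^2}4\|\Delta_k\|^2+\|x_k-w_k\|^2$. Let $\boldsymbol u_k\in\mathcal H^b$ collect the $u_j$ after step $k$, and put
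$$Z_k:=\big(w_k/\sqrt\gamma,\ \sqrt{\gamma/2}\,\boldsymbol u_k\big),\qquad \zeta:=\big(p/\sqrt\gamma,\ \sqrt{\gamma/2}\,\boldsymbol v\big),\qquad V_k:=\|Z_k-\zeta\|^2.$$
These three inequalities and Lemma 1(a) yield
$$\langle v_j-u_j+\bar u,\,x_k-p\rangle\le\delta+V_{k-1}-V_k-\tfrac\gamma4\|\Delta_k\|^2 .$$
Let $\mathbb E_k$ denote the average over the $b$ choices of $j$ at step $k$. Then, simultaneously for all $\zeta$,
$$\langle\bar v,x_k-p\rangle\le\delta+V_{k-1}-\mathbb E_kV_k-\tfrac\gamma4\mathbb E_k\|\Delta_k\|^2. \tag{2}$$

Put $Y:=\sum_k(Z_k-\mathbb E_kZ_k)$ and $X:=\sum_k(\|Z_k\|^2-\mathbb E_k\|Z_k\|^2)$. Since $V_0\le\frac92\sqrt b$ and $\|\zeta\|^2\le\frac32\sqrt b$,
$$\sum_k(V_{k-1}-\mathbb E_kV_k)\le V_0+X-2\langle Y,\zeta\rangle\le12\sqrt b+X+\tfrac15\|Y\|^2 .$$
Here $\mathbb EX=0$. The summands of $Y$ are martingale differences, and $\|w_k-x_k\|\le\frac\gamma2\|\Delta_k\|$. By Lemma 1(b),
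$$\mathbb E\|Y\|^2\le\sum_k\mathbb E\Big(\tfrac1\gamma\|w_k-x_k\|^2+\tfrac\gamma2\|\boldsymbol u_k-\boldsymbol u_{k-1}\|^2\Big)\le\tfrac{5\gamma}4\sum_k\mathbb E\|\Delta_k\|^2+4N\delta .$$
Now sum (2), take the supremum over $\zeta$, and take expectations. □

To save memory, we treat a group of operators as one operator. Its resolvent is computed by an accelerated primal–dual loop in the manner of [20]. Nesting two loops in this way is in the spirit of sliding [21].

**Proposition 3** *Let $A_1,\dots,A_s$ be admissible operators with a $\delta$-oracle, and let $B$ be their average. A $(\delta+2\gamma/N^2)$-answer for $(B,\gamma,z)$ can be computed deterministically with $sN$ calls and $O(s)$ stored vectors.*

*Proof* After a translation, $z=0$. Put $W_t:=t(t+1)/2$, $\gamma_t:=2\gamma/t$, $G_0:=0$, and $u_{i,0}:=0$. For $t=1,\dots,N$, let
$$x_t:=-\gamma(G_{t-1}+t\bar u_{t-1})/W_t .$$
For each $i$, make the call $(i,\gamma_t,x_t+\gamma_tu_{i,t-1})$. Denote the vectors $g$ and $u^+$ of Lemma 1 by $g_{i,t}$ and $u_{i,t}$. Put $G_t:=G_{t-1}+t\bar g_t$. The output is $q:=\sum_ttx_t/W_N$ and $g:=G_N/W_N$.

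Let $v_i\in A_ip$ and $E_t:=\frac1s\sum_i\|u_{i,t}-v_i\|^2$, so that $E_0\le1$. By Lemma 1(a) and convexity,
$$t\langle\bar v-\bar g_t,x_t-p\rangle\le t\delta+\gamma(E_{t-1}-E_t)-\gamma\|\bar g_t-\bar u_{t-1}\|^2. \tag{3}$$
The function $F_t(x):=\langle G_t,x\rangle+W_t\|x\|^2/(2\gamma)$ has minimum $m_t=-\gamma\|G_t\|^2/(2W_t)$, where $m_0:=0$. Moreover,
$$F_t(x_t)=m_t+\frac{\gamma t^2}{2W_t}\|\bar g_t-\bar u_{t-1}\|^2\quad\text{and}\quad F_{t-1}(x_t)\ge m_{t-1}.$$
Therefore
$$t\Big(\langle\bar g_t,x_t\rangle+\frac{\|x_t\|^2}{2\gamma}\Big)\le m_t-m_{t-1}+\gamma\|\bar g_t-\bar u_{t-1}\|^2. \tag{4}$$
Add (3) and (4), sum over $t$, and divide by $W_N$. By convexity,
$$\langle\bar v,q-p\rangle+\langle g,p\rangle+\frac{\|q\|^2}{2\gamma}+\frac\gamma2\|g\|^2\le\delta+\frac\gamma{W_N}.$$
The left side equals $\langle\bar v-g,q-p\rangle+\frac1{2\gamma}\|q+\gamma g\|^2$. □

**Theorem 4** *Suppose that $0<\varepsilon\le1/2$, $n\le\varepsilon^{-2}$, and $\delta\le\varepsilon/16$. There are $(\varepsilon,\delta)$-accurate methods with:*

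(a) *$O(nd\log(1/\varepsilon))$ bits and $O(\sqrt n/\varepsilon)$ calls;*

(b) *$O((n/s)\,d\log(1/\varepsilon))$ bits and $O(s^{3/4}n^{1/4}\varepsilon^{-3/2})$ calls, for each integer $1\le s\le\sqrt n$.*

*Proof* For (a), use Proposition 2 with $b=n$ and $N=\lceil96\sqrt n/\varepsilon\rceil$.

For (b), put $b:=\lceil n/s\rceil$ and add zero operators to form $b$ groups of size $s$. This multiplies the gap by $n/(bs)\ge1/2$. Apply Proposition 2 to the group averages, with $\lceil96\sqrt b/\varepsilon\rceil$ steps. Answer its calls by Proposition 3 with $\lceil\sqrt{32\gamma/\varepsilon}\,\rceil$ steps, which gives $(\varepsilon/8)$-answers. The expected gap for the original problem is at most $3\varepsilon/4$. Since $\gamma\ge\varepsilon$, the number of calls is $O(sb^{1/4}\varepsilon^{-3/2})$. The method stores $O(b+s)=O(n/s)$ vectors.

It remains to count bits. By Lemma 1(b), the norms of all stored vectors are bounded by a fixed power of $1/\varepsilon$. So are the weights, the reciprocal step sizes, and the number of calls. After each call, round every stored vector to within $\varepsilon^a$. By the volume bound for nets, this takes $O(ad\log(1/\varepsilon))$ bits per vector.

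Lemma 1 applies exactly to the rounded vectors sent to the oracle. Every other relation in the two proofs is Lipschitz in the stored vectors, with a constant bounded by a fixed power of $1/\varepsilon$. Rounding, followed by projecting the output onto $C$, therefore adds $O(\varepsilon^{a-a_0})$ to each conclusion, where $a_0$ is absolute. A large absolute constant $a$ makes the total loss at most $\varepsilon/4$. □

### 2.2 A family of hard problems

In this subsection $0<\tau\le1$, $\delta:=\tau\varepsilon$, and

$$
n\ge300/\tau,\qquad \varepsilon\sqrt n\le c_0\tau^4,\qquad d\ge\varepsilon^{-5}\ \text{is even}, \tag{5}
$$

where $c_0>0$ is a sufficiently small absolute constant. Write $\mathcal H=\mathbb R^{d/2}\times\mathbb R^{d/2}$ and take $C:=\{(x,0):\|x\|\le1\}$.

The idea is as follows. A method must pass through $K$ stages. In each stage it must open locks in a fixed fraction of the operators, at a cost of $M$ calls per operator. All locks of the $i$th operator have the same key $c_i$, so a method that remembers the keys avoids this cost. A method could instead try to recover a key from the old locks. The oracle prevents this by using its tolerance to report a slightly rotated key, which is independent of the current locks.

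Put
$$
\theta:=\frac\tau{300},\quad K:=\Big\lfloor\frac1{400\varepsilon\sqrt n}\Big\rfloor,\quad M:=\lfloor\theta^2\sqrt K\rfloor,\quad h:=\frac1{48K\sqrt n},\quad \rho:=\frac{3\sqrt M}\theta,\quad\alpha:=\theta h .
$$
By (5), $\theta n\ge1$ and $K\ge\theta^{-4}$. Thus $M\ge1$, $1\le\rho\le3K^{1/4}$, and $8\varepsilon<h<17\varepsilon$.

**The operators.** For $1\le t\le K$, $1\le i\le n$, and $1\le k\le M$, let
$$e_{t,i},\quad e_{t,i,k},\quad f_{t,i,k},\quad c_i$$
be independent centered Gaussian vectors in $\mathbb R^{d/2}$ with covariance $(2/d)\mathrm{Id}$. Their number $V$ is at most $4nKM\le\varepsilon^{-2}/4$. Let $\mathcal G$ be the event that their Gram matrix $\Gamma$ has all its eigenvalues in $[1/2,2]$. In the Frobenius norm, $\mathbb E\|\Gamma-\mathrm{Id}\|^2=2V(V+1)/d$. Markov's inequality gives $\mathbb P(\mathcal G)\ge0.9$.

Define the linear forms
$$
\begin{aligned}
\xi_{t,i}(x)&:=2\sqrt{nK}\,\langle e_{t,i},x\rangle,& \omega_{t,i,k}(x)&:=2\sqrt{nKM}\,\langle e_{t,i,k},x\rangle,\\
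\kappa_i(y)&:=3\langle c_i,y\rangle,& \ell_{t,i,k}(y)&:=3\langle c_i+\rho f_{t,i,k},y\rangle .
\end{aligned}
$$
Put $\bar\xi_t:=\frac1n\sum_j\xi_{t,j}$ and
$$
\begin{aligned}
D_{t,i}&:=1+\sum_{s<t}(\bar\xi_s-\xi_{s,i})+\frac1n\sum_{j=1}^n(\xi_{t,j}-1)_+,\\
\mathcal W_{t,i}&:=\{\xi_{t,i},\ \xi_{t,i}+\kappa_i,\ \kappa_i\}\cup\{\omega_{t,i,k},\ \ell_{t,i,k}:1\le k\le M\}.
\end{aligned}
$$
The convex functions $h(D_{t,i}-w)$ with $w\in\mathcal W_{t,i}$ are the *pieces of stage $t$*. For $\|y\|\le1/2$, let
$$
\phi_i(x,y):=\max\Big\{\tfrac12(\|x\|-1),\ \max_{t\le K}\ \max_{w\in\mathcal W_{t,i}}h\big(D_{t,i}(x)-w(x,y)\big)\Big\},
$$
and let $\phi_i:=\infty$ elsewhere. Let $B_i$ be the partial inverse [6] of $\partial\phi_i$, defined by
$$(a,y)\in B_i(x,r)\iff(a,r)\in\partial\phi_i(x,y).$$
It is maximal monotone. Finally, let $A_i$ be its Yosida approximation of index $\alpha$, so that $v=A_ip$ if and only if $v\in B_i(p-\alpha v)$.

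**Proposition 5** (Properties of $A_i$) *On $\mathcal G$, the following statements hold.*

(a) *Each piece is $\frac14$-Lipschitz in $x$. If $\|x\|>3$ and $\|y\|\le\frac12$, then each piece, and each $hD_{t,i}$, is less than $\frac12(\|x\|-1)-h$.*

(b) *Each $A_i$ is admissible and $\alpha$-inverse strongly monotone.*

(c) *If $\|\hat x\|\le1$ and $\bar\xi_K(\hat x)\le\theta$, then $\operatorname{Gap}(\hat x,0)\ge h/4$.*

*Proof* (a) An $x$-subgradient of $D_{t,i}-w$, or of $D_{t,i}$, is $2\sqrt{nK}$ times a combination of the vectors $e$. The coefficients have Euclidean norm at most $\sqrt K+1+\sqrt M\le3\sqrt K$. So the subgradient has norm at most $12K\sqrt n=1/(4h)$. Next, $D_{t,i}(0)=1$ and $|w(0,y)|\le3\rho\le9K$. Hence each function in (a), increased by $h$, is at most $\frac14(1+\|x\|)$. This proves (a).

(b) Both components of each value of $B_i$ have norm at most $1/2$. The values of $A_i$ are values of $B_i$, and a Yosida approximation of index $\alpha$ is maximal monotone and $\alpha$-inverse strongly monotone.

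(c) Since $\Gamma\succeq\frac12\mathrm{Id}$, there is $x^\circ$ with $\|x^\circ\|\le1$ at which all forms $\xi$ and $\omega$ equal $1$. There is also $y_i^\circ$ with $\|y_i^\circ\|^2\le2/9$ that satisfies $\kappa_i(y_i^\circ)=1$ and is orthogonal to all vectors $f$. Then $\phi_i(x^\circ,y_i^\circ)=0$.

Put $x:=\frac12(\hat x+x^\circ)$ and $(a_i,y_i):=A_i(x,0)$. Then $(a_i,-\alpha y_i)\in\partial\phi_i(x-\alpha a_i,y_i)$. The subgradient inequality at $(x^\circ,y_i^\circ)$ and part (a) give
$$\langle a_i,x-x^\circ\rangle\ge\phi_i(x-\alpha a_i,y_i)-\tfrac\alpha4\ge h(D_{K,i}-\xi_{K,i})(x)-\alpha .$$
We have $\hat x-x=x-x^\circ$ and $\frac1n\sum_iD_{K,i}\ge1$. Averaging over $i$ yields
$$\operatorname{Gap}(\hat x,0)\ge h\big(1-\tfrac{1+\theta}2\big)-\theta h\ge h/4. \qquad\square$$

**The oracle.** The oracle keeps a stage $t$, initially $1$, and sets $U_1,\dots,U_n$. These sets are reset to $\{1,\dots,M\}$ at the start of each stage. Put $R:=\{j:U_j=\varnothing\}$. The following procedure is used while $t<K$.

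Let $\beta\in(0,\pi/2)$ satisfy $\sin\beta=\theta/3$. In stage $t$, put $f_i:=M^{-1/2}\sum_kf_{t,i,k}$ and
$$
\tilde c_i:=c_i\cos\beta-f_i\sin\beta,\qquad \tilde f_{i,k}:=f_{t,i,k}+M^{-1/2}\big(c_i\sin\beta-(1-\cos\beta)f_i\big).
$$
This is an orthogonal transformation of $(c_i,f_{t,i,1},\dots,f_{t,i,M})$, so it preserves the joint Gaussian distribution. Note that
$$\rho\tilde f_{i,k}=c_i+\rho f_{t,i,k}-f_i\tan(\beta/2).$$
For a form $w$ of stage at most $t$, define $\tilde w$ as follows. Put $\tilde\ell_{t,i,k}(y):=3\rho\langle\tilde f_{i,k},y\rangle$. In every other form, replace $c_i$ by $\tilde c_i$. On $\mathcal G$, both $\|\tilde c_i-c_i\|$ and $\|f_i\|\tan(\beta/2)$ are at most $2\sin\beta$. Hence, on $\mathcal G$,

$$
|\tilde w(x,y)-w(x,y)|\le\theta\qquad(\|y\|\le1/2). \tag{6}
$$

The *visible* forms in $\mathcal W_{t,i}$ are $\kappa_i$, the forms $\omega_{t,i,k}$ and $\ell_{t,i,k}$ with $k\notin U_i$, and, if $i\in R$, the remaining two forms. Let $\tilde D$ be $D_{t,i}$ with its last sum restricted to $j\in R$, so that $\tilde D\le D_{t,i}$. Let $\psi$ be the maximum of the following functions:

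- $\frac12(\|x\|-1)$;
- $h(D_{s,i}-\tilde w)$ for $s<t$ and $w\in\mathcal W_{s,i}$;
- $h(\tilde D-\tilde w)$ for visible $w\in\mathcal W_{t,i}$.

The *model* is $\tilde\phi:=\psi$ if $i\in R$, and $\tilde\phi:=\max\{\psi,h\tilde D\}$ otherwise. These functions are all set to $\infty$ when $\|y\|>1/2$.

A call $(i,\gamma,z)$ with $z=(z',z'')$ is processed in three steps.

1. Let $(x,y)$ minimize $\tilde\phi(x,y)+\frac1{2\gamma}\big(\|x-z'\|^2+\|\gamma y-z''\|^2\big)$. If $|\tilde\ell_{t,i,k}(y)|>\theta$ for some $k\in U_i$, delete the least such $k$ from $U_i$, update $R$ and the model, and repeat this step. We call such a deletion a *hit*.

2. Put $(a_0,r_0):=((z'-x)/\gamma,\ z''-\gamma y)$, which lies in $\partial\tilde\phi(x,y)$. If $i\in R$, put $\lambda:=0$ and $(a,r):=(a_0,r_0)$.

   Otherwise, by the subdifferential rule for a maximum, there is a least $\lambda\in[0,1]$ such that $(1-\lambda)\psi+\lambda h\tilde D$ equals $\tilde\phi$ at $(x,y)$ and has the subgradient $(a_0,r_0)$ there. Let $k:=\min U_i$ and put
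   $$(a,r):=(a_0,r_0)-\lambda h\nabla w_*,\qquad w_*\in\{\omega_{t,i,k},\ \tilde\ell_{t,i,k}\}.$$
   Choose the $w_*$ that makes $\|(x,r)+\gamma(a,y)-z\|$ smaller, taking the first in a tie. Delete $k$ from $U_i$.

3. Propose $q:=(x,r)$ and $g:=(a,y)$. If $|R|\ge\theta n$, pass to the next stage.

We say that a vector is *unread* if it is some $e_{t,j}$ with $j\notin R$, some $e_{t,j,k}$ with $k\in U_j$, or a vector $e$ or $f$ of a later stage. The procedure has made no use of these vectors. A call is *regular* if, at the end of step 1, either $\|x\|>3$, or $|\langle e,x\rangle|\le\varepsilon^2$ and $|\langle f,y\rangle|\le\varepsilon^2$ for all unread $e$ and $f$.

**Proposition 6** (Validity of the answers) *On $\mathcal G$, the proposal for a regular call is a $\delta$-answer for $(A_i,\gamma,z)$.*

*Proof* All sets refer to the end of step 1. In particular, $|R|<\theta n+1\le2\theta n$. We first show that

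$$
\phi_i(x,y)\le\tilde\phi(x,y)+8\theta h. \tag{7}
$$

If $\|x\|>3$, Proposition 5(a) and (6) show that both functions equal $\frac12(\|x\|-1)$ and that $\lambda=0$.

Suppose that $\|x\|\le3$, and evaluate all functions at $(x,y)$. We have $\varepsilon^2\le(400^2nK^2)^{-1}$ and $\theta\ge K^{-1/4}$. So regularity bounds each of $|\xi|$, $|\omega|$, and $|\ell-\kappa_i|$ by $\theta/K$ when the corresponding vector is unread. In particular, $\tilde D=D_{t,i}$ at $x$.

Every piece of stage at most $t$ is at most $\tilde\phi+2\theta h$. For earlier stages and visible forms, this follows from (6). An invisible form occurs only if $i\notin R$, and then $\tilde\phi\ge hD_{t,i}$. In that case:

- the forms $\xi_{t,i}$ and $\omega_{t,i,k}$ with $k\in U_i$ are at least $-\theta$;
- the forms $\ell_{t,i,k}$ with $k\in U_i$ are at least $-2\theta$, by step 1 and (6);
- $\xi_{t,i}+\kappa_i\ge\tilde\kappa_i-2\theta$, and $\kappa_i$ is visible.

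Now let $s>t$. We have
$$\bar\xi_t\le\frac1n\sum_j(\xi_{t,j}-1)_++\frac{|R|}n+\theta .$$
The stages between $t$ and $s$ contribute at most $2\theta$ to $D_{s,i}$, and the last sum in $D_{s,i}$ vanishes. Hence $D_{s,i}\le D_{t,i}-\xi_{t,i}+5\theta$. Each $w\in\mathcal W_{s,i}$ is at least $\min\{0,\kappa_i\}-\theta$, so
$$D_{s,i}-w\le D_{t,i}-\min\{\xi_{t,i},\ \xi_{t,i}+\kappa_i\}+6\theta .$$
Thus each later piece exceeds some piece of stage $t$ by at most $6\theta h$. This proves (7).

Put $\chi:=(1-\lambda)\psi+\lambda h(\tilde D-w_*)$, with $\chi:=\psi$ if $\lambda=0$. Then $(a,r)\in\partial\chi(x,y)$. By (6), $\chi\le\phi_i+\theta h$ everywhere. If $\lambda>0$, then $|w_*(x,y)|\le\theta$, by regularity or by step 1. So (7) gives $\chi(x,y)\ge\phi_i(x,y)-9\theta h$. Consequently $(a,r)$ is a $10\theta h$-subgradient of $\phi_i$ at $(x,y)$. By the definition of $B_i$,
$$\langle v-g,q-p\rangle\le10\theta h\qquad\text{whenever }v\in B_ip .$$
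Since $\chi$ is $\frac12$-Lipschitz in $x$, we have $\|g\|\le1$. For $v=A_ip$, the last inequality at the point $p-\alpha v$ gives
$$\langle v-g,q-p\rangle\le10\theta h+\alpha\langle g-v,v\rangle\le11\theta h .$$

It remains to bound $\frac1{2\gamma}\|q+\gamma g-z\|^2$. This term vanishes if $\lambda=0$. Otherwise it is the smaller of
$$\tfrac\gamma2\lambda^2h^2\|\nabla\omega_{t,i,k}\|^2\quad\text{and}\quad\tfrac1{2\gamma}\lambda^2h^2\|\nabla\tilde\ell_{t,i,k}\|^2 .$$
Their geometric mean does not depend on $\gamma$, and it is at most
$$6h^2\rho\sqrt{nKM}=18h^2M\sqrt{nK}/\theta\le\theta h .$$
The left side of (1) is therefore at most $12\theta h\le\delta$. □

The next proposition is the only place where the memory bound is used.

**Proposition 7** (Number of hits) *Run a deterministic method with $S\le\theta^5nd/500$ bits and $T\le\varepsilon^{-2}$ calls against the procedure. With probability at least $0.9$, every stage has fewer than $\theta nM/2$ hits.*

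*Proof* Put $J:=\lceil\theta nM/2\rceil$. Fix a stage $t$, a call number, and a memory state. Consider the run started from these data, with the procedure at the beginning of stage $t$. Until the stage ends, this run depends only on the vectors $e$, the vectors $f_{s,i,k}$ with $s<t$, and the vectors $\tilde c_i$ and $\tilde f_{i,k}$. These are independent Gaussian vectors with covariance $(2/d)\mathrm{Id}$.

Fix also an ordered list of $J$ pairs, each consisting of a call number and an index $k$. There are at most $(TM)^J$ lists. Define a *scripted run* in which step 1 makes the deletions on the list and performs no tests. The scripted run is abandoned if a listed deletion is impossible.

In the scripted run, $\tilde f_{i,k}$ is not used until $k$ is deleted from $U_i$ or selected in step 2. At each scripted deletion, it is therefore independent of the preceding computation, including the current $y$. Since $\|y\|\le1/2$, the conditional probability that $|\tilde\ell_{t,i,k}(y)|>\theta$ is at most
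$$\eta:=2\exp\Big(-\frac{\theta^4d}{81M}\Big).$$
So this inequality holds at all $J$ scripted deletions with probability at most $\eta^J$.

Suppose that the actual run has $J$ hits in some stage. Up to the $J$th hit, that stage coincides with a scripted run in which all $J$ inequalities hold. A union bound over stages, starting call numbers, memory states, and lists bounds the probability of this event by $KT\,2^S(TM\eta)^J$.

Now $\theta^4d/(81M)\ge d/(81K)\ge\varepsilon^{-4}$, while $K,T,M\le\varepsilon^{-2}$. Thus $KT^2M\eta\le\exp(-\theta^4d/(162M))$, and the probability is at most
$$2^S\exp(-\theta^5nd/324)\le\exp(-\theta^5nd/600)\le0.1 .$$
The last step uses $\theta^5nd\ge d/K\ge\varepsilon^{-4}$. □

### 2.3 The memory threshold

**Theorem 8** *There are absolute constants $c_0,c>0$ with the following property. Suppose that $0<\tau\le1$, that (5) holds, and that $C$ is the set of Section 2.2. Consider an $(\varepsilon,\tau\varepsilon)$-accurate method with $S$ bits and $T$ calls. Then:*

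(a) *$T\ge c\tau\sqrt n/\varepsilon$.*

(b) *If $S\le c\tau^5nd$, then $T\ge c\tau^3n^{1/4}\varepsilon^{-3/2}$.*

*Both conclusions remain true if accuracy is required only for admissible operators that are $(\tau\varepsilon/40)$-inverse strongly monotone.*

*Proof* Note that $\alpha\ge\tau\varepsilon/40$, $K\ge(800\varepsilon\sqrt n)^{-1}$, and $M\ge\frac12\theta^2\sqrt K$. It therefore suffices to show that the method is not accurate in either of the following cases:

1. $T<\theta nK/2$;
2. $S\le\theta^5nd/500$ and $T<\theta nKM/4$.

In both cases $T\le\varepsilon^{-2}$. Fix the seed and run the method against the procedure, stopping if stage $K$ is reached.

Conditionally on everything used so far, each unread vector retains its Gaussian distribution. Its inner product with an already determined vector of norm at most $3$ exceeds $\varepsilon^2$ in absolute value with probability at most
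$$2\exp(-\varepsilon^4d/36)\le2\exp\big(-1/(36\varepsilon)\big).$$
We apply this to at most $(T+1)V\le\varepsilon^{-4}$ pairs of vectors. With probability at least $0.9$, all calls are regular, and the output $(\hat x,0)$ satisfies $\bar\xi_K(\hat x)\le\theta$ unless stage $K$ is reached.

Let $\mathcal E$ be the intersection of this event with $\mathcal G$ and, in case 2, with the event of Proposition 7. Then $\mathbb P(\mathcal E)\ge0.7$.

To reach stage $K$, the run must complete $K-1\ge K/2$ stages. A call changes only one of the sets $U_i$, so a completed stage contains at least $\theta n$ calls. It also contains at least $\theta nM$ deletions, and each call makes at most one deletion that is not a hit. In case 2, on $\mathcal E$, a completed stage therefore contains at least $\theta nM/2$ calls. In both cases, stage $K$ is not reached on $\mathcal E$.

By Propositions 5 and 6, on $\mathcal E$ all proposals are $\delta$-answers and the output has gap at least $h/4>2\varepsilon$.

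Now let the seed be random. By Fubini's theorem, there is a realization of the Gaussian vectors in $\mathcal G$ for which $\mathcal E$ has probability at least $0.7$ over the seed. Fix this realization and its operators $A_i$. Define an oracle that follows the procedure until a proposal violates (1) or stage $K$ is reached, and returns exact resolvents from that point on. This is a $\delta$-oracle, and on $\mathcal E$ it agrees with the procedure. Since the gap is nonnegative, its expectation exceeds $1.4\varepsilon$. □

Let $\mathcal T(S)$ be the least $T$ such that, for every $C$, some $(\varepsilon,\tau\varepsilon)$-accurate method uses at most $S$ bits and $T$ calls.

**Corollary 9** *Fix $\tau\in(0,1/16]$. There are constants $c_1,c_2>0$, depending only on $\tau$, with the following property. Suppose that $0<\varepsilon\le1/2$, that $d\ge\varepsilon^{-5}$ is even, and that $c_2\log^2(1/\varepsilon)\le n\le c_1\varepsilon^{-2}$. Then*
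$$
c_1\frac{\sqrt n}\varepsilon\le\mathcal T(S)\le c_2\frac{\sqrt n}\varepsilon\qquad\text{for all }S\ge c_2\,nd\log(1/\varepsilon),
$$
*whereas*
$$
c_1\frac{n^{1/4}}{\varepsilon^{3/2}}\le\mathcal T(c_1nd)\le c_2\frac{n^{1/4}}{\varepsilon^{3/2}}\log^{3/4}(1/\varepsilon).
$$

*Proof* Choose $c_1$ small and then $c_2$ large. The lower bounds follow from Theorem 8, and the first upper bound is Theorem 4(a). For the second, apply Theorem 4(b) with $s$ a sufficiently large multiple of $c_1^{-1}\log(1/\varepsilon)$, rounded up. The hypothesis on $n$ ensures that $s\le\sqrt n$. □

*Remark 10* We compare the result with Theorem MT and record its limits.

(1) Theorem 8 assumes no stationarity, linearity, or span condition. A method may choose operators and step sizes adaptively, repeat calls, randomize, and compress its data in any way.

(2) The conclusion is quantitative. In the range of Corollary 9, reducing the memory of the product space method by a logarithmic factor multiplies the optimal number of calls by the order of $(\varepsilon\sqrt n)^{-1/2}$, up to a logarithmic factor.

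(3) The proof needs errors that may depend on earlier calls, and the hard operators are not subdifferentials. We claim no memory lower bound for exact resolvents, for exact evaluations of the $A_i$, or for sums of convex functions.

(4) Theorem 4(b) keeps the exponent $3/2$ with as few as $O(\sqrt n)$ stored vectors. We have not determined the optimal exponent below that level.
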